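# LUCKY REPAIRS AND CONTROL LIMIT RULES IN MARKOVIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-state system with IFR deterioration may be repaired after any inspection. A repair is aimed at a better state of one's choice, and its outcome is random. Douer and Yechiali stated that, under their cost conditions, a generalized control limit rule is optimal whatever the law of the outcome. We show that this is false, and that the obstacle is a repair which may turn out *better* than planned. For every repair law under which a replacement can succeed, we determine which departures from a control limit can be optimal, for both discounted and average costs. For every law under which each repair can hit its target, we determine, up to explicit factors, the worst-case cost ratio of the best control limit rule to the optimum. The ratio is found exactly when no repair ends worse than planned and no repair pays, in expectation, within one period. It can be infinite for laws arbitrarily close to certain repair.

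Key Words: maintenance policies, uncertain repair, control limit rule, worst-case analysis

## 1. INTRODUCTION

A basic result of maintenance theory is that a system under Markovian deterioration should be replaced once its state reaches a control limit. Derman [3] and Kolesar [8] proved this under an increasing failure rate (IFR) assumption. Later models allowed for repairs which fall short of a replacement (see Brown and Proschan [1], Kijima [7], Stadje and Zuckerman [10]).

Douer and Yechiali [5] allowed a repair from any state to any better one. They gave cost conditions under which a *generalized* control limit rule is optimal: some repair is performed exactly at the states from a limit onward. They then let a repair aimed at state $k$ end at state $v$ with probability $q_{kv}$, and stated [5, Theorem 2.2] that the conclusion holds for every matrix $Q=(q_{kv})$. Tamura [11] obtained sufficient conditions for a control limit in a related model with uncertain repair and optional inspection after repair. Kurt and Kharoufeh [9] derived structural results when the number of imperfect repairs is limited. For a survey see de Jonge and Scarf [2]. In the converse direction, Eppen [6] showed that his restrictions on the deterioration matrix are almost necessary for a simple policy to be optimal. We know of no earlier necessary condition on the repair law, and of no earlier correction of [5, Theorem 2.2].

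In this paper we ask what a given repair law can do to the control limit rule. Call a target $k$ *lucky* if a repair aimed at $k$ may end at a state better than $k$. Such a repair is available only at states worse than $k$, so it may pay to let the system deteriorate. We obtain two results under the conditions of [5].

First, provided that $q_{00}>0$, we find all the repair regions, other than those of control limit rules, which can be optimal under $Q$. It follows that a generalized control limit rule is optimal for all systems if and only if no target $k\ge2$ is lucky. Thus bad luck alone is harmless, whereas an arbitrarily small chance of good luck need not be.

Second, we measure the damage. Let $\rho$ be the worst-case ratio of the cost of the best generalized control limit rule to the minimal cost. We define an explicit index $\Lambda\in[0,\infty]$ of the matrix $Q$ and show that, if $\sigma=\min_k q_{kk}>0$, then
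$$\sigma(1+\Lambda)\le\rho\le(1+\Lambda)/\sigma .$$
One condition of [5] says that a repair which goes as planned does not pay within one period. If this is also required in expectation, and no repair ends worse than planned, the ratio is exactly $1+\Lambda$.

Section 2 presents the model, characterizes the repair regions and gives a five-state counterexample. Section 3 treats the cost of using a control limit rule.

## 2. OPTIMAL REPAIR REGIONS

### The Model

The states are $0,1,\ldots,N$, where $N\ge2$, state $0$ is new and state $N$ is failed. When the system is observed at a state $0<i<N$, one may do nothing, or pay $c_{ik}$ for a repair with *target* $k<i$. Nothing is done at state $0$. At state $N$ a replacement, that is, a repair with target $0$, is compulsory and costs $c_{N0}$. The targets are therefore $0,\ldots,N-2$.

A repair with target $k$ moves the system at once to state $v$ with probability $q_{kv}$. A system which is at state $v$ after the decision incurs an operating cost $r_v$, and is next observed at state $j$ with probability $p_{vj}$. Without maintenance, state $N$ can be reached from every state. For a function $f$ on the states we write
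$$p_if=\sum_j p_{ij}f(j),\qquad q_kf=\sum_v q_{kv}f(v),\qquad F_k(u)=\sum_{v\le u}q_{kv}.$$
Thus target $k$ is lucky when $F_k(k-1)>0$.

### Conditions

**Condition 2.1.** $0\le c_{vk}-c_{ik}\le r_v-r_i$ for $k<i<v<N$, and $c_{N0}\ge c_{i0}$ for $0<i<N$.

**Condition 2.2.** $0\le r_0\le r_1\le\cdots\le r_N$.

**Condition 2.3.** $c_{ik}+r_k\ge r_i$ for $k<i<N$.

**Condition 2.4 (IFR).** If $f$ is nondecreasing, then $p_if$ is nondecreasing in $i$.

A system satisfying Conditions 2.1–2.4 is called *admissible*. These are the hypotheses of [5, Theorem 2.2]. We have included $r_N$ and $p_{Nj}$ so that a repair may end at state $N$. If it cannot, these data play no role and may be copied from state $N-1$.

When repairs are uncertain, it is also natural to impose Condition 2.3 on the expected outcome.

**Condition 2.5.** $c_{ik}+q_kr\ge r_i$ for $k<i<N$.

An admissible system which also satisfies Condition 2.5 is called *strongly admissible*. This covers the special case considered in [5] where every repair costs at least as much as a period of operation.

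### Regular and Irregular Regions

By a *rule* we mean a non-randomized stationary policy. Starting from state $i$, rule $R$ has expected discounted cost $\phi_R(i,\alpha)$, $0<\alpha<1$, and long-run average cost $\phi_R(i)$. A rule is *optimal* if its cost is minimal from every initial state.

Fix $\alpha$, let $\phi(i)$ be the minimal discounted cost, and put
$$G(i)=\alpha p_i\phi,\qquad W(i)=r_i+G(i),\qquad m(i)=\min_{k<i}\,[c_{ik}+q_kW]-r_i ,$$
the last for $0<i<N$. The optimality equations are
$$
\begin{aligned}
\phi(0)&=W(0),\\
\phi(i)&=r_i+\min\{G(i),m(i)\},\qquad 0<i<N,\\
\phi(N)&=c_{N0}+q_0W .
\end{aligned}\tag{2.1}
$$
We use the following standard facts (see Derman [4]). Equations (2.1) have a unique solution, and a rule is optimal for $\alpha$ if and only if it attains all the minima. For every rule, $(1-\alpha)\phi_R(i,\alpha)\to\phi_R(i)$ as $\alpha\to1$. A rule which is optimal along a sequence $\alpha\to1$ is optimal for the average cost.

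The *repair region* of a rule is the set $S\subseteq\{1,\ldots,N-1\}$ on which it repairs. The region is *regular* if $S=\{i:i^*\le i<N\}$ for some $1\le i^*\le N$, and the rule is then a *generalized control limit rule*. For an irregular region we write
$$x=\min S,\qquad w=\max\{i<N: i\notin S\},$$
so that $x<w$. The set $S_\alpha=\{0<i<N: m(i)\le G(i)\}$ is the region of an optimal rule.

The proof in [5] rests on the monotonicity of $\phi$. It compares a repair from $i+1$ to $i$ with doing nothing at $i$, and this comparison fails when target $i$ is lucky. We work instead with the largest decrease of $\phi$,
$$D=\max_{z\le y}\,[\phi(z)-\phi(y)]\ \ge 0 .$$

**Lemma 2.1.** *In an admissible system $m(i)$ is nonincreasing in $i$, and for $u\le v$,*
$$G(u)-G(v)\le\alpha D,\qquad W(u)-W(v)\le\alpha D .$$

**Proof:** By Condition 2.1, $c_{ik}-r_i$ is nonincreasing in $i$. Since the set of available targets grows with $i$, the first claim follows. The function $\bar\phi(y)=\max_{z\le y}\phi(z)$ is nondecreasing, and $\phi\le\bar\phi\le\phi+D$. Hence $p_u\phi\le p_u\bar\phi\le p_v\bar\phi\le p_v\phi+D$. This gives the bound for $G$, and Condition 2.2 gives the bound for $W$. Q.E.D.

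For an irregular region consider the following two properties:
$$F_k(k-1)>0\quad\text{for some target }k\ge w,\tag{2.2}$$
$$F_k(x-1)>0\quad\text{for some target }k\ge w.\tag{2.3}$$

**Theorem 2.1.** *Fix a repair law $Q$, and fix either a discount factor or the average cost criterion.*

*(a) Every admissible system has an optimal rule whose region is regular or satisfies (2.2). Every strongly admissible system has an optimal rule whose region is regular or satisfies (2.3).*

*(b) Suppose that $q_{00}>0$, and let $S$ be an irregular region satisfying (2.2). Then there is an admissible system in which every optimal rule has region $S$. If $S$ satisfies (2.3), the system can be chosen strongly admissible. In both cases one may take $p_{ij}=0$ for $j<i<N$.*

Part (a), and the upper bound in Section 3, depend on the next proposition.

**Proposition.** *Suppose that the system is admissible and $S_\alpha$ is irregular. Let $\underline G=\min_{x\le v\le N}G(v)$. Then there is a lucky target $k\ge w$ such that*
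$$c_{k+1,k}+q_kr+q_kG<r_k+\underline G .\tag{2.4}$$
*In particular, if the system is strongly admissible, then $q_kG<\underline G$.*

**Proof:** We have $G(x)\ge m(x)\ge m(w)>G(w)$, so $D>0$ by Lemma 2.1. Choose $z<y$ with $\phi(z)-\phi(y)=D$ and with $y$ as small as possible. Then $\phi(y)<\phi(y-1)$.

Consider an optimal action at $y$. It is not to do nothing, for then $D\le W(z)-W(y)\le\alpha D$. It is not a repair with a target $k<y-1$, for then Condition 2.1 gives
$$\phi(y-1)\le c_{y-1,k}+q_kW\le c_{yk}+q_kW=\phi(y).$$
This also excludes $y=N$. Hence the action is a repair with target $k=y-1\ge z$, and $\phi(y)$ equals the left-hand side of (2.4). If $k$ were not lucky, all its outcomes would be at least $z$. Lemma 2.1 would then give $\phi(y)\ge q_kW\ge W(z)-\alpha D\ge\phi(z)-\alpha D$, which is impossible.

Let $z'=\min\{z,x\}$. We claim that $\phi(z)\le r_z+G(z')$. For $z\le x$ this follows from (2.1). For $z>x$ it follows from (2.1) and $m(z)\le m(x)\le G(x)$. Also, $G(z')\le\underline G+\alpha D$ by Lemma 2.1. Therefore
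$$\phi(y)=\phi(z)-D\le r_z+\underline G-(1-\alpha)D<r_k+\underline G ,$$
which is (2.4). It follows that
$$m(y)=\phi(y)-r_y<\underline G\le G(w)<m(w).$$
Since $m$ is nonincreasing, $y>w$, that is, $k\ge w$. Finally, Condition 2.5 gives $c_{k+1,k}+q_kr\ge r_k$, which proves the last assertion. Q.E.D.

**Proof of Theorem 2.1.** (a) By the Proposition, an irregular $S_\alpha$ satisfies (2.2). In the strongly admissible case $q_kG<\underline G$, so some outcome of target $k$ lies below $x$, which is (2.3). For the average cost we pass to the limit as in [3] and [5]. There are finitely many rules, so one of the rules just obtained is optimal along a sequence $\alpha\to1$.

(b) Let $k$ be the target in (2.2), or in (2.3) if the latter holds. In either case $k$ is lucky and $1\le x<w\le k\le N-2$. Let $0<\alpha\le1$, where $\alpha=1$ stands for the average cost. We prescribe a solution of the optimality equations and then choose repair costs to fit it.

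*Transitions and operating costs.* Let $r_i=\min\{i,k\}$. From a state $i<x$, the next state is uniform on $\{i+1,\ldots,k\}$ with probability $1/2$, and uniform on $\{k+1,\ldots,N-1\}$ otherwise. For $i\ge x$ put $\theta_i=\min\{1,i/(k+1)\}$ and
$$p_{ik}=\frac{1-\theta_i}{2},\qquad p_{i,N-1}=\frac{\theta_i}{2},\qquad p_{iN}=\frac12 .$$
The rows increase stochastically, state $N$ can always be reached, and $p_{ij}=0$ for $j<i<N$.

*Relative values.* Put $d=F_k(k-1)/4$ and $\eta=\alpha d/(4(k+1))$, and let $H$ be large. We construct a constant $g$ and a function $h$, writing $V(i)=r_i+\alpha p_ih$. First set
$$h(k)=0,\qquad h(i)=-d\quad(k<i<N),\qquad h(N)=H .$$
This determines $V(i)=r_i+\alpha(H-\theta_id)/2$ for $i\ge x$. Thus
$$V(i+1)-V(i)=1-2\eta\quad(x\le i<k),\qquad V(i)=V(k)-2\eta\quad(i>k).\tag{2.5}$$
For $x\le i\le k$ let $M_i=V(i)-\eta$ if $i\in S$, and $M_i=V(i)+\eta$ otherwise. Let $M_i=M_x$ for $i<x$ and $M_i=M_k$ for $i>k$. By (2.5),
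$$0\le M_{i+1}-M_i\le r_{i+1}-r_i .\tag{2.6}$$
Put $g=\min\{V(k),M_k\}$, and let $h(i)=\min\{V(i),M_i\}-g\le0$ for $x\le i<k$. Finally, define $h(i)=V(i)-g$ successively for $i=x-1,\ldots,0$. This is possible because row $i$ involves only the states $i+1,\ldots,N-1$. For large $H$ we have $g>k$, and induction gives $V(i)\le k$ and $h(i)\le0$ for $i<x$.

*Repair costs.* Set
$$c_{i0}=M_i-q_0V\quad(0<i<N),\qquad c_{N0}=g+H-q_0V,$$
$$c_{ik}=g-d-q_kV\quad(k<i<N).$$
Every other repair costs $K$, a large constant chosen after $H$. Condition 2.1 follows from (2.6) and $g+H\ge M_k$.

As $H\to\infty$, the numbers $g$, $M_i$ and $V(v)$ for $v\ge x$ are all $\alpha H/2+O(1)$, whereas $V(v)\le k$ for $v<x$. Since $q_{00}>0$, it follows that $c_{i0}\to\infty$. Hence, for large $H$ and $K$, Conditions 2.3 and 2.5 hold for every target other than $k$.

Next, $V(v)\le V(k)$ for all $v$, and $V(v)\le V(k)-1/2$ for $v<k$. So $q_kV\le V(k)-2d$. As $g\ge V(k)-\eta$, we get
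$$c_{ik}\ge d-\eta>0=r_i-r_k ,$$
and the system is admissible. If $F_k(x-1)>0$, then also $c_{ik}\to\infty$, and the system is strongly admissible for large $H$.

*Optimality.* Assign the value $V(i)$ to doing nothing at $i$, and the value $c_{il}+q_lV$ to a repair with target $l$. By construction,
$$g+h(i)=\text{the least value of an action available at }i,\qquad 0\le i\le N,\tag{2.7}$$
and the minimizing action is unique. It is to do nothing at $i\notin S$, $i<N$, to use target $0$ at $N$ and at $i\in S$, $i\le k$, and to use target $k$ at $k<i<N$. For the last case note that $g-d<M_k$ and $g-d<V(k)-2\eta$.

If $\alpha<1$, then (2.7) shows that $h+g/(1-\alpha)$ solves (2.1), and we are done.

Let $\alpha=1$. For a rule $R$, let $\mu$ be the long-run distribution of the observed state, from any initial state. Let $s_i\ge0$ be the amount by which the value of its action at $i$ exceeds $g+h(i)$. Averaging with respect to $\mu$ shows that the average cost of $R$ is
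$$g+\sum_i\mu_is_i .\tag{2.8}$$
Thus the minimal cost is $g$, and an optimal rule has $s_i=0$ whenever $\mu_i>0$. Every row of $(p_{ij})$ gives positive probability to $x$ or to $N$, so $\mu_x+\mu_N>0$. An optimal rule therefore uses target $0$ with positive frequency. Since $q_{00}>0$ and $p_{0i}>0$ for $0<i<N$, it has $\mu_i>0$ at all these states, and its region is $S$. Q.E.D.

**Corollary 2.1.** *Suppose that $q_{00}>0$, and fix either criterion.*

*(i) Every admissible system has an optimal generalized control limit rule if and only if no target $k\ge2$ is lucky.*

*(ii) Every strongly admissible system has one if and only if $q_{kv}=0$ whenever $v\le k-2$.*

**Proof:** Every irregular region has $1\le x<w$. Hence (2.2) requires a lucky target $k\ge2$, and (2.3) requires $F_k(k-2)>0$ for some $k$. Conversely, given such a $k$, apply Theorem 2.1(b) to the region with $x=k-1$ and $w=k$. Q.E.D.

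The "if" parts do not use $q_{00}>0$. They contain the theorem of [5] on certain repair, which is unaffected by our counterexamples.

### Example

Let $N=4$. A replacement is certain. A repair with target $1$ or $2$ ends at its target or at state $0$, each with probability $1/2$. The transition probabilities are

| $i\backslash j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| 0 | 0.8 | 0.1 | 0.1 | 0 | 0 |
| 1 | 0 | 0.9 | 0.1 | 0 | 0 |
| 2 | 0 | 0 | 0 | 0.9 | 0.1 |
| 3 | 0 | 0 | 0 | 0.9 | 0.1 |

Let $r_0=0$ and $r_1=r_2=r_3=13$. Repairs with targets $0,1,2$ cost $52,26,13$, respectively, from every state at which they are available. This system is strongly admissible.

Take $\alpha=1$, $g=9$ and $h=(0,52,38,32,52)$. Doing nothing at states $0,1,2,3$ has the values $9,\ 63.6,\ 47,\ 47$. The three targets have the values $61,\ 62.3,\ 41$. Hence (2.7) holds, and it is optimal to *replace at state 1, do nothing at state 2, and repair at state 3*.

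States $1$ and $2$ are observed with positive frequency under every rule. A generalized control limit rule either does nothing at $1$ or repairs at $2$, so by (2.8) it is not optimal. The explanation is that a system at state $1$ lingers there, whereas a system at state $2$ is about to qualify for a cheap repair which may renew it.

## 3. THE COST OF A CONTROL LIMIT RULE

### An Index of the Repair Law

Fix $Q$. Let $\rho$ be the least constant, not smaller than $1$, with the following property: for every admissible system and either criterion, some generalized control limit rule costs at most $\rho$ times the minimum from every initial state. If there is no such constant, let $\rho=\infty$. Define $\rho^*$ in the same way for strongly admissible systems. Put
$$\Lambda=\max\left\{\frac{F_k(u)}{q_{kx}\,F_j(u)}\ :\ 0\le j,u<x<k\le N-2,\ \ F_k(u)>0\right\}.\tag{3.1}$$
An empty maximum is $0$, and a fraction with zero denominator is $\infty$. The index is large if a repair can pass over a state $x$ while rarely ending there, or if it reaches good states much more often than a more ambitious repair does. Let
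$$\varepsilon=\max_k F_k(k-1),\qquad \beta=\max_{j<v}q_{jv}.$$

### Bounds on the Cost Ratio

**Theorem 3.1.** *Suppose that $q_{kk}>0$ for every target $k$. Then*
$$1+(1-\beta)\Lambda\ \le\ \rho^*\ \le\ 1+\Lambda,\qquad\quad \rho^*\ \le\ \rho\ \le\ \frac{\rho^*}{1-\varepsilon}.\tag{3.2}$$
*In particular, $\rho$ and $\rho^*$ are finite if and only if $\Lambda$ is finite.*

Since $\varepsilon,\beta\le1-\min_kq_{kk}$, this contains the bounds stated in the introduction. We prove the upper and lower bounds on $\rho^*$ in two lemmas. The first gives an explicit rule.

**Lemma 3.1.** *Let the system be strongly admissible, let $\Lambda<\infty$, and suppose that $S_\alpha$ is irregular. Take an optimal rule with region $S_\alpha$, and let $j$ be its target at $x$. Let $R$ agree with this rule, except that it repairs with target $j$ on*
$$Z=\{v: x<v<N,\ v\notin S_\alpha\}.$$
*Then $R$ is a generalized control limit rule, and $\phi_R(i,\alpha)\le(1+\Lambda)\phi(i)$ for every $i$.*

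**Proof:** Clearly $R$ has control limit $x$. Let $k$ minimize $q_kG$ among the targets $k\ge w$, and put
$$b=q_kG\ge0,\qquad \lambda=G(x)-b .$$
By the Proposition $b<\underline G$, and hence $F_k(x-1)>0$.

We first show that
$$\phi(v)\ge b\qquad(x\le v\le N).\tag{3.3}$$
If doing nothing is optimal at $v$, then $\phi(v)\ge G(v)\ge\underline G$. If a target $l\ge w$ is optimal, then $\phi(v)\ge q_lG\ge b$. If a target $l<w$ is optimal, then $\phi(v)\ge m(w)$. For $v\le w$ this holds because $\phi(v)\ge m(v)\ge m(w)$, and for $v>w$ because $c_{vl}\ge c_{wl}$. Since $m(w)>G(w)\ge\underline G$, (3.3) follows.

Next we bound $\lambda$. Let $\tau$ be the number of transitions needed by the unmaintained chain, started at $u$, to enter $\{x,\ldots,N\}$. Put $t(u)=1-E_u\alpha^\tau$. Then $t(u)>0$ for $u<x$ and $t(u)=0$ for $u\ge x$. The function $1-t$ is the limit of the iterates of $f\mapsto\max\{\mathbf 1_{\{i\ge x\}},\alpha p_if\}$, started at $f=0$. So $t$ is nonincreasing, by Condition 2.4.

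Below $x$ the optimal rule does nothing, and all costs are nonnegative. Thus (3.3) gives $G(u)\ge b(1-t(u))$ for $u<x$. The same inequality holds for $u\ge x$, and at $u=x$ its two sides differ by $\lambda$. Averaging with respect to $q_k$, and using $q_kG=b$, we get
$$q_{kx}\lambda\le b\;q_kt .$$
Since $j<x<k$, summation by parts and (3.1) give
$$0<q_kt=\sum_{u<x}[t(u)-t(u+1)]\,F_k(u)\le\Lambda\,q_{kx}\;q_jt .$$
Therefore $q_{kx}>0$, $q_jt>0$, and
$$\lambda\le\Lambda\,b\;q_jt .\tag{3.4}$$

At a state $v\in Z$, Condition 2.1 bounds the loss from a single repair with target $j$:
$$c_{vj}+q_jW-W(v)\le m(x)-G(v)\le G(x)-b=\lambda .\tag{3.5}$$
It remains to add up these losses. Let $e(i)=\phi_R(i,\alpha)-\phi(i)\ge0$ and $e^*=\max_ie(i)$. Let $p_i^R$ denote row $i$ of the transition matrix under $R$. Outside $Z$ the action of $R$ is optimal, so
$$e(i)=\alpha p_i^Re,\qquad \phi(i)\ge\alpha p_i^R\phi\qquad(i\notin Z).\tag{3.6}$$
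Iterating the first relation up to time $\tau$ gives $\alpha p_ue\le(1-t(u))e^*$ for $u<x$. This is trivially true for $u\ge x$ as well. By (3.5),
$$e(v)\le\lambda+\sum_uq_{ju}\,\alpha p_ue\le\lambda+(1-q_jt)\,e^*\qquad(v\in Z).$$
If $e^*>0$, then by (3.6) it is attained in $Z$. Hence $e^*\le\lambda/q_jt\le\Lambda b$, by (3.4). Together with (3.3), this gives $e-\Lambda\phi\le0$ on $Z$. By (3.6), a positive maximum of $e-\Lambda\phi$ cannot be attained outside $Z$ either. So $e\le\Lambda\phi$ everywhere. Q.E.D.

**Lemma 3.2.** *Let $0\le j,u<x<k\le N-2$, with $F_k(u)>0$ and $q_{jx}<1$. Then*
$$\rho^*\ge1+(1-q_{jx})\frac{F_k(u)}{q_{kx}F_j(u)} .$$

**Proof:** We construct a system in which $x$ is a trap that must be left by an expensive repair, while the states above $x$ lead to a cheap one. Let $\delta>0$ be small.

Put $r_i=0$ for $i<x$ and $r_i=1$ for $i\ge x$. At states below $N$, target $k$ costs $1$ and target $j$ costs $\delta^{-2}$. All other repairs, including the replacement at $N$, cost $\delta^{-4}$. Divide the states into
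$$A=\{0,\ldots,u\},\qquad B=\{u+1,\ldots,x\},\qquad C=\{x+1,\ldots,N\}.$$
The transitions are as follows.

- A state in $A$ moves to $k$ with probability $\delta^5$, and a state in $B$ moves to $k$ with probability $\delta^4$. In addition, each state below $x$ moves to $x$ with probability $\delta^6$. Otherwise a state in $A\cup B$ does not change.
- From a state in $C$, the next state is $k+1$ with probability $\delta$, is $N$ with probability $\delta^4$, and is $k$ otherwise.

The rows increase stochastically. Repair costs below $N$ depend only on the target, and none is smaller than an operating cost. So the system is strongly admissible.

Consider a rule $R$, started at state $0$. Let $\mu$ and $\nu$ be the long-run distributions of the state before and after the decision. Let $\pi_k,\pi_j,\pi_*$ be the frequencies of repairs costing $1,\delta^{-2},\delta^{-4}$, respectively. Then
$$\phi_R(0)=\nu_x+\nu_C+\pi_k+\delta^{-2}\pi_j+\delta^{-4}\pi_* .\tag{3.7}$$
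Above $x$, only the states $k$, $k+1$ and $N$ are ever observed. From $\mu_v=\sum_i\nu_ip_{iv}$ we obtain
$$
\begin{aligned}
\mu_x&=(1-\delta^4)\nu_x+\delta^6(1-\nu_x-\nu_C),&\qquad \mu_{k+1}&=\delta\nu_C,\\
\mu_k&\ge\delta^4\nu_B+\nu_C/2,& \mu_N&=\delta^4\nu_C .
\end{aligned}\tag{3.8}
$$
Also $\nu_A-\mu_A=(\delta^5+\delta^6)\nu_A$. This difference is the frequency of repairs ending in $A$, less that of repairs starting in $A$. Hence
$$\delta^5\nu_A\le\pi_jF_j(u)+\pi_k+\pi_* ,\tag{3.9}$$
and, if $R$ makes no repairs in $A$,
$$\pi_jF_j(u)+\pi_kF_k(u)\le\delta^5+\delta^6 .\tag{3.10}$$

Let $R^0$ use target $j$ at $x$ and target $k$ at $k<i<N$, and do nothing at the other states below $N$. Under this rule $\pi_j=\mu_x$, $\pi_k=\delta\nu_C$ and $\pi_*=\delta^4\nu_C$. By (3.10), $\pi_k=O(\delta^5)$, so $\nu_C=O(\delta^4)$ and $\pi_*=O(\delta^8)$. Moreover,
$$\pi_j\le\nu_x+\delta^6,\qquad \nu_x\le q_{jx}\pi_j+q_{kx}\pi_k+\pi_* ,$$
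so that $(1-q_{jx})\pi_j\le q_{kx}\pi_k+O(\delta^6)$. Combining this with (3.10) gives
$$\pi_j\le a\delta^5+O(\delta^6),\qquad\text{where}\quad a=\frac{q_{kx}}{q_{kx}F_j(u)+(1-q_{jx})F_k(u)} .$$
Thus $\nu_x=O(\delta^5)$, and (3.7) yields $\phi_{R^0}(0)\le a\delta^3+O(\delta^4)$.

We may assume that $\rho^*<\infty$. Then for each $\delta$ some generalized control limit rule has average cost at most $\rho^*a\delta^3+O(\delta^4)$. For this rule (3.7) gives
$$\nu_x+\nu_C=O(\delta^3),\qquad \pi_j\le\rho^*a\delta^5+O(\delta^6),\qquad \pi_*=O(\delta^7).$$
If the rule did nothing at $x$, we would have $\nu_x\ge\mu_x$. Then (3.8) would give $\nu_x\ge\delta^2(1-\nu_x-\nu_C)$, which is impossible for small $\delta$.

So the rule repairs at $x$, and therefore also at $k$, where target $k$ is not available. Hence $\mu_k\le\pi_j+\pi_*=O(\delta^5)$. By (3.8),
$$\nu_B=O(\delta),\qquad \nu_C=O(\delta^5),\qquad \pi_k\le\mu_{k+1}=O(\delta^6).$$
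In particular $\nu_A\to1$. Dividing (3.9) by $\delta^5$ and letting $\delta\to0$, we obtain $1\le\rho^*aF_j(u)$, which is the assertion. Q.E.D.

**Proof of Theorem 3.1.** The lower bound on $\rho^*$ is trivial if $\Lambda=0$. Otherwise it follows from Lemma 3.2, since $q_{jx}\le\beta<1$.

For the upper bound, let $\Lambda<\infty$. In the discounted case we use an optimal rule if $S_\alpha$ is regular, and the rule of Lemma 3.1 if it is not. Along some sequence $\alpha\to1$, both this rule and an optimal rule stay fixed. Multiplying by $1-\alpha$ and passing to the limit gives the bound for the average cost.

Clearly $\rho^*\le\rho$. Given an admissible system, define new repair costs
$$c'_{ik}=c_{ik}+\max\{0,\,r_k-q_kr\}.$$
Conditions 2.1–2.4 are preserved, and Condition 2.5 now follows from Condition 2.3. Since $q_kr\ge(1-\varepsilon)r_k$, the expected one-period costs satisfy
$$c_{ik}+q_kr\ \le\ c'_{ik}+q_kr\ \le\ \frac{c_{ik}+q_kr}{1-\varepsilon}.$$
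The cost of every rule is therefore multiplied by a factor between $1$ and $1/(1-\varepsilon)$. A rule within a factor $\rho^*$ of the minimum in the new system is thus within $\rho^*/(1-\varepsilon)$ in the original one. Q.E.D.

### A Special Case

Suppose that $q_{kk}>0$ for all $k$ and that no repair ends worse than planned. Then $\beta=0$, and Theorem 3.1 gives the exact value
$$\rho^*=1+\Lambda .$$
For $N\ge4$, three natural laws behave quite differently.

(i) *Geometric luck.* Let $F_k(u)=\gamma^{k-u}$ for $0\le u\le k$, where $0<\gamma<1$. The fraction in (3.1) equals $\gamma^{x-\max\{j,u\}}/(1-\gamma)$. Hence $\rho^*=1/(1-\gamma)$, whatever the number of states.

(ii) *Uniform luck.* Let the outcome of target $k$ be uniform on $\{0,\ldots,k\}$. The fraction equals $1+\max\{j,u\}$, so $\rho^*=N-2$.

(iii) *Occasional perfect repair.* In the spirit of Brown and Proschan [1], let a repair renew the system with probability $p$ and otherwise end at its target. Then $F_2(0)=p$ and $q_{21}=0$. Hence $\rho=\rho^*=\infty$ for every $0<p<1$, although $\rho=1$ when $p=0$.

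### Remarks

1. Suppose that no repair ends more than $\ell\ge1$ states below its target. Then (2.3) implies $w<x+\ell$. A strongly admissible system therefore has an optimal rule which does nothing below some state $x$ and repairs at all states from $x+\ell$ onward. Only a window of $\ell$ states can be irregular.

2. The systems of Lemma 3.2 may improve without maintenance, as the model of [5] permits. In the special case above this can be avoided by letting every state above $k$ fail at the next step. Those states are never operated under $R^0$. They are operated with frequency at most $\pi_*=O(\delta^7)$ under the control limit rule of the proof, so its estimates remain valid. The value $1+\Lambda$ is therefore exact for pure deterioration too.

3. For a general law, (3.2) does not give the exact values of $\rho$ and $\rho^*$, and the two can differ. For example, suppose that all $q_{kk}$ are positive, some target $k\ge2$ is lucky, and no repair ends more than one state below its target. Then Corollary 2.1 and Theorem 3.1 give $1=\rho^*<\rho\le1/(1-\varepsilon)$.
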